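\documentclass[12pt]{article}
\usepackage{geometry,amssymb,amsmath,amsthm}
\newtheorem{pro}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{emp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Bb}{\bar B}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Threshold equilibria and tolls in an infinite-server queue when crowding lasts the whole visit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by parks that post their attendance, Su and Li studied an infinite-server queue in which a customer's cost depends on the crowd she finds at the gate. This paper asks what happens when the same linear-quadratic cost accrues throughout her visit. The welfare of every joining strategy is unchanged, but the incentives now depend on the shape of the sojourn distribution. If its hazard rate is nonincreasing, there is a unique threshold equilibrium and every pure threshold can be induced by a flat toll. For other distributions we determine, in large systems and apart from boundary cases, when threshold equilibria and such tolls exist. We assume a linear cost in underload and a square-integrability condition on the sojourn density in overload. If $y$ is the limiting ratio of the offered load to a threshold, no flat toll induces that threshold when $1/(2\kappa)<y<1$ or $1<y<\gamma+\sqrt{1+\gamma^2}$, where $\kappa$ and $\gamma$ are explicit functionals of the distribution. Both ranges are nonempty for two-phase Erlang sojourns, for which there are also ranges of demand with no pure or mixed threshold equilibrium. Finally, we show that the threshold equilibrium of Altman and Shimkin for the processor-sharing queue need not exist when service times are not exponential.
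\end{abstract}

\section{Introduction}

A park, a museum or a beach is naturally modelled as an infinite-server queue: nobody waits, but everybody dislikes a crowd. One attraction of the model is its insensitivity. If admission depends only on the number present, the stationary distribution of that number depends on the sojourn distribution only through its mean \cite{Kelly,Zachary}. This is convenient, since visit lengths are often far from exponential.

The economic study of queues began with Naor \cite{Naor}. In the observable $M/M/1$ queue he showed that selfish customers follow a threshold, that society prefers a lower one, and that a flat toll makes them adopt it. Edelson and Hildebrand \cite{Edelson} treated the unobservable queue, and Hassin and Snitkovsky \cite{HS} compared social and monopoly thresholds in a broad class of observable queues; see \cite{HH} for background. When later arrivals affect a customer who has already joined, even the threshold form of the equilibrium needs a proof. For exponential service, such proofs were given by Altman and Shimkin \cite{AS} for processor sharing and by Burnetas and Dimitrakopoulos \cite{BD} for a state-dependent service rate. Non-threshold equilibria can arise when the queue length reveals something hidden. The hidden quantity is the residual service time in Altman and Hassin \cite{AH} and Kerner \cite{Kerner}, and a random environment in Avrachenkov and Yechiali \cite{AY}.

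Su and Li \cite{SuLi} carried Naor's analysis over to the $M/G/\infty$ queue. In their model a customer who finds $k$ others pays $C_1k+C_2k^2$. They obtained the individual, social and monopoly thresholds, none of which depends on the shape of the sojourn distribution. A visitor, however, lives with the crowd for her whole stay, and that crowd includes people who come after her. It is therefore natural to ask whether thresholds and tolls still work, for every sojourn distribution, when the cost accrues over the visit. We have not found this question in the literature. Overlap times in infinite-server queues \cite{PP} and the sensitivity of time-dependent loss systems \cite{DMW} have been studied without strategic customers.

One might expect a positive answer. The posted number reveals nothing about the residual sojourns of those present, so the mechanism of \cite{AH,Kerner} is absent. Moreover, we show that the planner's problem is exactly that of \cite{SuLi}. The answer is indeed positive for a nonincreasing hazard rate, but it is negative in general. In a nearly full park a vacancy is soon taken by a newcomer, and when visit lengths are regular a newcomer outstays someone who is partway through a visit. A smaller crowd at the gate can then predict a larger crowd inside.

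Our main contribution is to compute this effect in large systems. We treat overload under the regularity condition (\ref{reg}) below, and underload for a linear cost and an arbitrary sojourn distribution. Apart from boundary cases, this gives exact criteria for the existence of a threshold equilibrium and of a toll that induces a given threshold. Both can fail for every non-exponential distribution that is new better than used in expectation. The overload analysis also shows that the theorem of \cite{AS} does not extend to general service times.

Section 2 describes the model. Sections 3 and 4 state the results for the park and for processor sharing, and Section 5 evaluates them for some standard distributions. The proofs are collected in Section 6, and Section 7 lists what remains open.

\section{Formulation and Preliminaries}

Potential customers arrive in a Poisson stream of rate $\rho$. Sojourn times are independent, are not known in advance, and have distribution $B$ with $B(0)=0$. The unit of time is the mean sojourn. Write $\Bb=1-B$, $B_e(t)=\int_0^t\Bb(s)\,ds$ and $\Bb_e=1-B_e$. A customer who joins receives $R>0$ and pays
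\[
c(j)=C_1j+C_2j^2\qquad(C_1,C_2\ge0,\ C_1+C_2>0)
\]
\emph{per unit time} while $j$ others are present. Balking gives $0$. Let $r>0$ solve $c(r)=R$. The individual threshold of \cite{SuLi} is $n_e=\lfloor r\rfloor+1$.

For bounded rates $\lambda=(\lambda_j)_{j\ge0}$, the \emph{$\lambda$-system} is the infinite-server queue in which customers enter at rate $\lambda_j$ when $j$ are present. Let $X_t$ be its population. We use the following standard fact \cite{Kelly,Zachary}. The stationary distribution of $X_t$ is
\begin{equation}\label{pi}
\pi_k=\pi_0\prod_{j<k}\frac{\lambda_j}{j+1},
\end{equation}
and given $X_t=k$, the $k$ pairs (age, residual sojourn), listed in random order, are independent with both marginals $B_e$. Let $\Pp_k$ be the law of the system started with $k$ customers of this kind. Then
\begin{equation}\label{mean}
\E_kX_t=k\Bb_e(t)+\int_0^t\Bb(t-s)\,\E_k\lambda_{X_s}\,ds .
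\end{equation}

A \emph{strategy} is a sequence $q=(q_k)$, where $q_k$ is the probability of joining when the posted count is $k$. Suppose that everybody else uses $q$ and a tagged customer joins at count $k$. During her visit the others form the $\lambda$-system with $\lambda_j=\rho q_{j+1}$, and by the PASTA property they have law $\Pp_k$. Her expected cost is
\[
V_k=V_k(q)=\int_0^\infty\Bb(t)\,\E_kc(X_t)\,dt .
\]
In connection with a strategy, $X$ and $\pi$ always refer to this system of others.

A count $k$ is \emph{reachable} if $q_0\cdots q_{k-1}>0$. The strategy $q$ is an \emph{equilibrium} if, at every reachable $k$, $q_k>0$ implies $V_k\le R$ and $q_k<1$ implies $V_k\ge R$. The \emph{threshold strategy} $\xi\ge0$ is $q_k=\min\{1,(\xi-k)^+\}$. It is \emph{pure} if $\xi$ is an integer, and we write $V_k(\xi)$ for its costs. For any strategy let $k_0=\min\{k:q_k<1\}$. Its \emph{width} is the least $J\le\infty$ such that $q_k=0$ for all $k\ge k_0+J$. Threshold strategies are those of width $0$ or $1$.

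Two indices of $B$ govern the results. With $S_0,S_1,\dots$ independent sojourn times, put
\[
\kappa=\E\min\{S_0,S_1\}=\int_0^\infty\Bb(t)^2dt,\qquad
\gamma=1-\sum_{i\ge1}\Pp(S_1+\dots+S_i\le S_0).
\]
The exponential distribution has $\kappa=1/2$ and $\gamma=0$. Always $\gamma\le1/2$, because $\Pp(S_1\le S_0)\ge1/2$. In overload we assume that
\begin{equation}\label{reg}
B\text{ has a density }b\text{ with }\int_{\{\Bb>0\}}\frac{b(t)^2}{\Bb(t)}\,dt<\infty .
\end{equation}
This covers phase-type and lognormal distributions, and gamma and Weibull distributions with shape above $1/2$. In all limits, $B$, $C_1$ and $C_2$ are fixed.

\section{The Observable Model}

\subsection{Individual Equilibrium}

We begin with systems of any size.

\begin{thm}\label{dfr}
\begin{description}
\item[(a)] An equilibrium always exists.
\item[(b)] If $B$ has a nonincreasing hazard rate, then $V_k(q)$ is strictly increasing in $k$ for every $q$. Every equilibrium then agrees with a threshold strategy at all reachable counts, and exactly one threshold strategy is an equilibrium.
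\end{description}
\end{thm}

For other distributions the threshold form can be lost.

\begin{thm}\label{eq}
Let $R\to\infty$ with $\rho/r\to y\in(0,\infty)$. The following statements hold for all sufficiently large $R$. In (b)--(d) we assume (\ref{reg}) and $y>1$, and put $a=1/(y-1)$.
\begin{description}
\item[(a)] Let $C_2=0$ and $y<1$. A threshold equilibrium exists if $y<2/(1+2\kappa)$, and none exists if $y>2/(1+2\kappa)$.
\item[(b)] A threshold equilibrium exists if $\gamma\le0$, and none exists if $y<1+\gamma$.
\item[(c)] Suppose that the fractional part of $-(r+a)$ tends to $f\in(0,1)$, and put
\[
\Psi(a,f)=\frac{1}{(a+f)(a+1-f)}\ \min_{i=1,2,\dots}\Bigl\{a\Bigl(\frac{i+1}{2}-f\Bigr)+\frac{(1+a)f}{i}\Bigr\}.
\]
A threshold equilibrium exists if $\gamma<\Psi(a,f)$, and none exists if $\gamma>\Psi(a,f)$.
\item[(d)] Every equilibrium has width greater than $\gamma a/3-1$.
\end{description}
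\end{thm}

\begin{rmk}
Let $\gamma>0$. By (d), the transition from certain joining to certain balking must spread over arbitrarily many counts as $y\downarrow1$. Also $\Psi(a,f)\to0$ as $a\to0$, as one sees by taking $i=\lceil a^{-1/2}\rceil$. So for each $f\in(0,1)$, threshold equilibria are absent at very high demand as well.
\end{rmk}

\begin{rmk}
The index $\gamma$ has a simple meaning. In overload each place is refilled almost at once. During the tagged customer's visit, a place held by someone partway through a visit is vacated once on average. A place just taken by a newcomer is vacated $1-\gamma$ times. Finding one person fewer at the gate thus gives one vacancy now and $\gamma$ fewer vacancies later. The later ones can weigh more, because they add to other unfilled vacancies.
\end{rmk}

\subsection{Social Optimality}

The planner is unaffected by the change of cost. Let $n_*$ be the real maximizer of $x(R-c(x))$ on $[0,r]$.

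\begin{thm}\label{soc}
For every strategy with $q_0>0$, the count found by a joining customer has distribution $\pi$, and
\begin{equation}\label{avg}
\sum_k\pi_kV_k=\sum_k\pi_kc(k).
\end{equation}
Hence every strategy has the same welfare per unit time as in \cite{SuLi}, and the socially optimal threshold is their $n_s$. If $R\to\infty$ and $\rho/n_*\to y\in(1,\infty)$, then $n_s/n_*\to1$.
\end{thm}

\subsection{Tolls and the System's Revenue}

A flat toll $P$ replaces $R$ by $R-P$. Call the pure threshold $n$ \emph{inducible} if it is an equilibrium for some real $P$, that is, if
\[
\max_{k<n}V_k(n)\le V_n(n).
\]
In \cite{Naor,SuLi} every threshold is inducible. By Theorem \ref{dfr}(b), the same is true here when the hazard rate is nonincreasing.

\begin{thm}\label{toll}
Let $n\to\infty$ with $\rho/n\to y\in(0,\infty)$, and put $y^*=\gamma+\sqrt{1+\gamma^2}$. The following statements hold for all sufficiently large $n$.
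\begin{description}
\item[(a)] Let $C_2=0$ and $y<1$. The threshold $n$ is inducible if $y<1/(2\kappa)$ and is not inducible if $y>1/(2\kappa)$.
\item[(b)] Assume (\ref{reg}) and $y>1$. The threshold $n$ is inducible if $y>y^*$ and is not inducible if $y<y^*$.
\end{description}
\end{thm}

By Theorems \ref{soc} and \ref{toll}(b), under (\ref{reg}) no flat toll induces the socially optimal threshold of a large system when $\rho/n_*$ tends to a limit in $(1,y^*)$. Since $\gamma\le1/2$, we have $y^*\le(1+\sqrt5)/2$. If the limit exceeds the golden ratio, Naor's remedy therefore works for every distribution satisfying (\ref{reg}). Section 5 shows that this constant cannot be lowered.

\begin{rmk}
Suppose that $B$ is new better than used in expectation, which means $\Bb_e\le\Bb$. This includes every distribution with increasing hazard rate. If $B$ is not exponential, then $\kappa-1/2=\int\Bb(\Bb-\Bb_e)>0$. Let $U=\sum_{i\ge0}B^{*i}$ be the renewal function, for which
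\begin{equation}\label{ren}
U*\Bb=1,\qquad U*\Bb_e(t)=U(t)-t,\qquad \E U(S_0)=2-\gamma .
\end{equation}
If $B$ is also continuous, then
\[
\gamma=\E\,[U*(\Bb-\Bb_e)](S_0)\ge\E(\Bb-\Bb_e)(S_0)=\kappa-\tfrac12>0 .
\]
Within this class, the exponential is thus the only distribution for which threshold equilibria and inducing tolls always exist.
\end{rmk}

\begin{rmk}
When the toll works in Theorem \ref{toll}(b), it collects almost all of the welfare. The highest inducing toll is $R-V_n(n)$. By (\ref{avg}) and Proposition \ref{over}(b) below, it leaves customers a total surplus of $O(c'(n))$ per unit time. With the cost of \cite{SuLi} they keep a surplus of order $nc'(n)$.
\end{rmk}

\section{The Processor-Sharing Model}

Consider a unit-speed processor-sharing server with Poisson arrivals of rate $\varrho$ and service requirements distributed as $B$. A customer sees the number present, receives $R$ if she joins, and pays $1$ per unit time in the system. Equilibria and inducible thresholds are defined as before, with the expected sojourn time in place of $V_k$. For exponential $B$, Altman and Shimkin \cite{AS} proved that a threshold equilibrium, possibly mixed, always exists.

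\begin{thm}\label{ps}
Assume (\ref{reg}) and fix $\varrho>1$.
\begin{description}
\item[(a)] If $\varrho<1+\gamma$, there is no threshold equilibrium for any sufficiently large $R$.
\item[(b)] Every sufficiently large pure threshold is inducible if $\varrho>y^*$, and no sufficiently large one is inducible if $\varrho<y^*$.
\end{description}
\end{thm}

\section{Numerical Comparisons}

For the Erlang distribution with $\ell$ phases, $\kappa=1-\binom{2\ell}{\ell}4^{-\ell}$. The number $N$ of phases of $S_1,S_2,\dots$ completed during $S_0$ has generating function $(2-z)^{-\ell}$ and mean $\ell$, so $\gamma=\E(N\bmod\ell)/\ell$. A triangular density on $[1-\varepsilon,1+\varepsilon]$ with $\varepsilon<1/3$ satisfies (\ref{reg}) and has $\gamma=1/2$, since $S_1+S_2>S_0$. It therefore attains the golden ratio.

The table gives the ranges of failure from Theorem \ref{toll} and Theorem \ref{eq}(a),(b) for a linear cost. The point $1$ is excluded from each range.

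\begin{center}
\begin{tabular}{lcccc}
\hline
 & & & no inducing toll & no threshold equilibrium\\
Distribution & $\kappa$ & $\gamma$ & (range of $\rho/n$) & (range of $\rho/r$)\\
\hline
Exponential & $1/2$ & $0$ & empty & empty\\
Erlang, 2 phases & $5/8$ & $2/9$ & $(0.800,\,1.247)$ & $(0.889,\,1.222)$\\
Erlang, 3 phases & $11/16$ & $108/343$ & $(0.727,\,1.363)$ & $(0.842,\,1.315)$\\
Triangular, $\varepsilon\to0$ & $1$ & $1/2$ & $(0.500,\,1.618)$ & $(0.667,\,1.500)$\\
\hline
\end{tabular}
\end{center}

\begin{emp}
Take two-phase Erlang sojourns, $c(k)=k$ and $\rho=0.6R$, and let $R\to\infty$. The socially optimal threshold is $n=n_s\sim R/2$, so $y=1.2$ and $a=5$. By (\ref{tolllim}) below, $n(V_n-V_{n-i})$ tends to $-2/3$, $-7/3$, $1$ and $28/3$ for $i=1,2,3,4$. The worst count at which to join is $n-2$. Any toll that lets a customer join there makes her strictly want to join at $n$.
\end{emp}

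\section{Proofs of the Main Results}

We first treat systems of fixed size, then prove two propositions on the increments of $V_k$, and finally deduce Theorems \ref{eq}, \ref{toll} and \ref{ps}.

Write a positive threshold as $\xi=n-1+p$, with $n$ an integer and $0<p\le1$. Call it a \emph{candidate} if either $p<1$ and $V_{n-1}(\xi)=R$, or $p=1$ and $V_{n-1}(\xi)\le R\le V_n(\xi)$. Since $V_0(\xi)=0$ for $\xi\le1$, every threshold equilibrium has $\xi\ge1$ and is a candidate. A candidate is an equilibrium if
\begin{equation}\label{top}
V_k(\xi)\le V_{n-1}(\xi)\le V_n(\xi)\quad\text{for all }k<n .
\end{equation}
For $p<1$ this condition is also necessary.

\begin{lem}\label{cand}
For every strategy, $V_k\ge c(k/2)$. If $n$ is the least integer with $V_n(n)\ge R$, then $(n-1,n]$ contains a candidate.
\end{lem}

\begin{proof}
The first claim follows from (\ref{mean}), Jensen's inequality and $\int\Bb\Bb_e=1/2$. In particular $n$ exists. The systems under $q$ and $q'$ can be coupled to agree on $[0,t]$ except with probability $\rho t\sup_k|q_k-q_k'|$. Hence $V_k$ is continuous on the strategies that vanish beyond a given count. If $V_{n-1}(n)\le R$, take $\xi=n$. Otherwise $V_{n-1}(n-1)<R<V_{n-1}(n)$, and the intermediate value theorem applies.
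\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{dfr}}]
(a) By Lemma \ref{cand}, balking is optimal at every $k>2r$. On the cube of strategies that vanish there, the best-response correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives an equilibrium.

(b) We use a hazard-rate coupling, in the spirit of Brown \cite{Brown}. Let $\eta$ be the hazard rate, and let $k\le k'$ and $q\le q'$. Run a lower system from $\Pp_k$ under $q$ and an upper system from $\Pp_{k'}$ under $q'$. We keep every lower customer matched to a distinct upper customer who is at least as old. Initially, matched customers have equal ages.

A matched pair with ages $u\le u'$ leaves together at rate $\eta(u')$, and its lower member leaves alone at rate $\eta(u)-\eta(u')$. Unmatched upper customers leave at their own rates. The two systems share the arrivals and the uniform variables that decide joining. An arrival who joins both is matched with herself. If she joins only the lower system, then the two populations differ, because $q\le q'$. So there is an unmatched upper customer, and we match her with that customer.

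The lower population thus never exceeds the upper one, and $V_k(q)\le V_{k'}(q')$. The inequality is strict if $k<k'$. It is also strict if $k=k'\ge1$ and $q_k<q'_k$, since with positive probability one pair leaves and the next arrival joins only the upper system.

Strict monotonicity in $k$ forces the threshold form at reachable counts. It also makes the candidate of Lemma \ref{cand} an equilibrium. If $\xi<\xi'$ were both equilibria, then $k=\lfloor\xi\rfloor\ge1$ would give $R\le V_k(\xi)<V_k(\xi')\le R$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{soc}}]
By PASTA, a joining customer finds $k$ others with probability proportional to
\[
q_k\prod_{j<k}\frac{\rho q_j}{j+1}=q_0\prod_{j<k}\frac{\rho q_{j+1}}{j+1}.
\]
This distribution is $\pi$. The process $X$ is stationary under $\sum_k\pi_k\Pp_k$, which gives (\ref{avg}) and the equality of welfare.

The welfare of the threshold $n$ equals $\E[N(R-c(N-1))\mid N\le n]$, where $N$ is Poisson with mean $\rho$. By \cite{SuLi}, $n_s\le n_e\le r+1$. Uniformly in $n\le r+1$, the conditioned variable is $\min\{n,\rho\}+o(r)$ in probability. The welfare divided by $rR$ is therefore $x(1-x^d)+o(1)$, where $x=\min\{n,\rho\}/r$ and $d$ is the degree of $c$. This function has the unique maximizer $\lim n_*/r$. Hence $\min\{n_s,\rho\}\sim n_*$, and $y>1$ gives $n_s\sim n_*$.
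\end{proof}

From now on $K$ denotes a positive constant that does not depend on the size of the system and may change from line to line.

\begin{pro}\label{under}
Let $C_2=0$, and consider thresholds $n-1+p$ with $n\to\infty$ and $\limsup\rho/n<1$. There is $\omega<1$ such that, for large $n$,
\[
V_k/C_1=(k+\rho)/2-Q_k,\qquad 0\le Q_k\le K\omega^{n-k}\quad(0\le k\le n).
\]
Suppose also that $\rho/n\to z$ and that $p$ tends to a limit, again written $p$. Then for fixed $j\ge0$,
\[
(V_{n-j}-V_{n-j-1})/C_1\to\tfrac12-\kappa\Delta_j,
\]
where $\Delta_0=\Delta_1=z$ and $\Delta_j=z^{j-1}(1-p+pz)$ for $j\ge2$.
\end{pro}

\begin{proof}
Put $w(s)=\int_0^\infty\Bb(s+t)\Bb(t)\,dt$. It is continuous, with $w(0)=\kappa$, $w\le\Bb$ and $\int w=1/2$. By (\ref{mean}), the formula for $V_k$ holds for every strategy, with
\[
Q_k=\rho\int_0^\infty w(s)\,\E_k(1-q_{X_s+1})\,ds\ge0 .
\]
The factor $1-q_{X_s+1}$ vanishes unless $X_s\ge n-2$. Comparison with the system in which everybody joins shows that $X_s$ is dominated by the sum of independent $\mathrm{Bin}(k,\Bb_e(s))$ and $\mathrm{Poi}(\rho B_e(s))$ variables. Fix $v>1$ with $v\limsup\rho/n<1$, and let $\omega=e^{1-1/v}/v<1$. Markov's inequality gives
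\[
\Pp_k(X_s\ge n-2)\le v^{k-n+2}e^{B_e(s)(v-1)(\rho-k/v)}\le v^2\omega^{n-k}e^{-nB_e(s)/K}.
\]
Since $w\le\Bb$, the range $s\ge u/n$ contributes at most $K\omega^{n-k}e^{-nB_e(u/n)/K}$ to $Q_k$. Taking $u=0$ proves the bound on $Q_k$. As $nB_e(u/n)\to u$, this range is negligible for large $u$.

Now speed up time by $n$. On bounded intervals, the departures of the initial customers converge to a unit Poisson process, and with probability tending to one no newcomer leaves. So $X-n$ converges to a birth-and-death chain with death rate $1$, whose arrivals come at rate $z$ and join according to the threshold. Hence $Q_{n-j}$ tends to $\kappa$ times the expected total number of balking arrivals in that chain started at $-j$.

It follows that $Q_{n-j}-Q_{n-j-1}\to\kappa\Delta_j$, where $\Delta_j$ is the expected number who balk during the passage from $-j$ to $-j-1$. A first-step analysis gives $\Delta_0=\Delta_1=z$, $\Delta_2=z(1-p)+zp\Delta_1$, and $\Delta_j=z\Delta_{j-1}$ for $j\ge3$.
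\end{proof}

In overload the increments are much smaller, and more work is needed. Until the end of Proposition \ref{over}, assume (\ref{reg}) and consider $\lambda$-systems indexed by $m\to\infty$ such that
\begin{equation}\label{rates}
\lambda_j\ge y_0(j+1)\ \ (j<m),\qquad \lambda_j\le K_0m\ \ (j\ge0),\qquad \lambda_j=0\ \ (j\ge m+J),
\end{equation}
where $y_0>1$, $K_0$ and $J\ge0$ are fixed. We enlarge $K_0$ so that $\Bb(1/K_0)\ge1/2$. Only states $k\le m+J+1$ are considered. Write $\br k=1+|k-m|$, and let $\bar k$ and $\sigma^2$ be the mean and variance of $\pi$. With $\pi(c)=\sum_k\pi_kc(k)$, define
\[
g(k)=\frac{c(k)-\pi(c)}{c'(m)},\qquad
W_k=\frac{V_k-\pi(c)}{c'(m)}=\int_0^\infty\Bb(t)\,\E_kg(X_t)\,dt,
\]
\[
D(k)=\sum_{i\ge k}g(i)\prod_{j=k}^{i-1}\frac{\lambda_j}{j+1}.
\]
Define $h$ by $h(m)=0$ and $h(k)-h(k-1)=D(k)/k$.

By (\ref{pi}) and (\ref{rates}), $\pi_m\ge1/K$ and $\pi_k\le Ky_0^{-\br k}$. Since $c(k)-c(m)=(k-m)(C_1+C_2(k+m))$, it follows that
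\begin{equation}\label{g}
|g(k)|\le K\br k,\qquad g(k)\le K-\tfrac12\br k,\qquad g(k)=k-\bar k+O(\br k^2/m).
\end{equation}
As $g$ has mean zero under $\pi$,
\begin{equation}\label{Dlow}
D(k)=-\sum_{i<k}g(i)\,\pi_i/\pi_k\qquad(k\le m).
\end{equation}
In particular $D(0)=0$, and we read $D(0)/0$ as $0$. Using (\ref{Dlow}) for $k\le m$, the definition for $k>m$, and $1/k\le\br k/m$, we obtain
\[
|D(k)|\le K\br k,\qquad |D(k)|/k\le K\br k^2/m,\qquad |h(k)|\le K\br k^3/m .
\]
The definition of $D$ gives $\lambda_k(h(k+1)-h(k))-D(k)=-g(k)$. Hence, in any filtration in which entries have intensity $\lambda_{X_t}$ and departures have intensity $X_t+\Gamma_t$, the process
\begin{equation}\label{dyn}
\mathcal M_s=h(X_s)-h(X_0)+\int_0^sg(X_t)\,dt+\int_0^s\frac{D(X_t)}{X_t}\,\Gamma_t\,dt
\end{equation}
is a martingale.

\begin{lem}\label{var}
Consider the stationary system.
\begin{description}
\item[(a)] The process $X$ is time-reversible.
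\item[(b)] $\bigl\|\int_0^sg(X_t)\,dt\bigr\|_2\le K(1+s)/\sqrt m$ for all $s\ge0$.
\item[(c)] If $Z=Z_m$ is bounded in $L^2$, then $\int_0^\infty\varphi(t)\,\E[Zg(X_t)]\,dt\to0$, uniformly for $\varphi$ in a compact subset of $L^1(0,\infty)$.
\end{description}
\end{lem}

\begin{proof}
(a) This is standard, and we recall the reason. Consider the density of the unordered family of visits cut to $[0,t]$. A visit of observed length $u$ contributes $b(u)$ if it touches neither endpoint, and $\Bb(u)$ if it touches one. The $l$ visits that touch both contribute $\Bb_e(t)^l/l!$. The remaining factor is $\pi_0\exp(-\int_0^t\lambda_{X_s}ds)\prod_j\lambda_j^{e_j}$, where $e_j$ is the number of maximal intervals on which $X>j$. Every factor is invariant under reversal.

(b) Use the filtration that includes the ages. Then $\Gamma_t$ is the sum of $b/\Bb-1$ over the ages of those present. Under $B_e$ this function has mean zero and, by (\ref{reg}), finite variance. So $\E[\Gamma_t\mid X_t]=0$ and $\E[\Gamma_t^2\mid X_t]\le KX_t$. Put $\delta=\sum_{k\ge1}\pi_kD(k)^2/k\le K/m$. Then
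\[
\E\mathcal M_s^2=2s\delta,\qquad \|D(X_t)\Gamma_t/X_t\|_2^2\le K\delta,\qquad \|h(X_t)\|_2\le K/m,
\]
and (\ref{dyn}) gives the claim.

(c) The functions $t\mapsto\E[Zg(X_t)]$ are uniformly bounded. By (b), their integrals against step functions tend to zero, and step functions are dense in $L^1$.
\end{proof}

The next lemma shows that a few atypical residual sojourns are hard to detect among many typical ones. Its proof uses Hoeffding's orthogonal decomposition; see \cite{HNW} for related bounds on randomly permuted samples. Norms $\|\cdot\|$ and inner products $(\cdot,\cdot)$ refer to $L^2(B_e)$ or $L^2(B_e^{\otimes m})$.

\begin{lem}\label{chi}
Take $m$ independent variables with densities $1+\epsilon_1,\dots,1+\epsilon_m$ relative to $B_e$, and put $\Sigma=\sum_i\|\epsilon_i\|$. After a uniformly random permutation, their density relative to $B_e^{\otimes m}$ is $L=1+L_1+L_2$, where
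\[
L_1(x)=\frac1m\sum_{l=1}^m\sum_{i=1}^m\epsilon_i(x_l),\qquad \|L_2\|^2\le e^{\Sigma^2/m}-1-\Sigma^2/m .
\]
\end{lem}

\begin{proof}
Expanding the product gives $L=\sum_{I\subseteq\{1,\dots,m\}}L_I$. Here $L_I$ is the average of $\prod_{l\in I}\epsilon_{\iota(l)}(x_l)$ over injections $\iota:I\to\{1,\dots,m\}$. The $\epsilon_i$ have mean zero, so the $L_I$ are orthogonal. The triangle inequality and Maclaurin's inequality give $\|L_I\|\le(\Sigma/m)^{|I|}$. Sum the squares over $|I|\ge2$, using $\binom md\le m^d/d!$.
\end{proof}

We now generate the entries from a Poisson process $A_t$ of rate $K_0m$ with independent marks uniform on $[0,K_0m]$. A point is an entry when its mark is below the current entry rate. Customers present at time $0$ are called \emph{old}, and $N_t$ is the number of them present at time $t$. Let $\tau_0$ be the first time at which $X=m$.

\begin{lem}\label{hit}
Fix $M$. There are constants $M_1\ge M$ and $M_2$ with the following property. Put
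\[
t_m=M_1/\sqrt m,\quad \tau=\min\{\tau_0,t_m\},\quad T=1+m\tau+A_\tau,\quad G=\{\tau_0\le t_m,\ T\le M_2\sqrt m\}.
\]
Uniformly in $m-M\sqrt m\le k\le m+J+1$, we have $\Pp_k(G^c)\le Ke^{-\sqrt m}$ and $\E_kT^i\le K\br k^i$ for $i=1,2,3$. On $G$, $\br{X_t}\le KT$ for all $t\le\tau$.
\end{lem}

\begin{proof}
Choose $v>1$ with $v^2<y_0$, and then $t_0>0$ with $\Bb(t_0)\ge1/2$ and $\Bb_e(t_0)>v^2/y_0$. We claim that
\begin{equation}\label{tail}
\Pp_k(\tau_0>t)\le Ke^{K\br k-mt/K}\qquad(t\le t_0).
\end{equation}
We may work on the event $N_{t_0}\ge v^2m/y_0$, whose complement has probability at most $Ke^{-m/K}$.

Let $k<m$. Before $\min\{\tau_0,t_0\}$, every point with mark below $v^2m$ is an entry. So $\tau_0>t$ forces $Y-Y'<m-k$, where $Y\sim\mathrm{Poi}(v^2mB_e(t))$ and $Y'\sim\mathrm{Bin}(k,B_e(t))$ are independent. This has probability at most
\[
v^{m-k}\,\E v^{Y'-Y}\le v^{m-k}e^{-(v-1)^2mB_e(t)} .
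\]
Let $k>m$, and cut $[0,t]$ into slots of length $1/m$. Each old customer leaves at rate $\Bb/\Bb_e\ge1/2$. While $v^2m/y_0$ of them remain, a slot therefore has conditional probability at least $1/K$ of containing no entry and at least $J+1$ departures. Such a slot forces a visit to $m$. This proves (\ref{tail}).

Together with the Poisson tail bound for $A$, (\ref{tail}) gives $\Pp_k(T>u)\le Ke^{K\br k-u/K}$. The moment bounds follow, and so does the bound on $\Pp_k(G^c)$ if $M_1$ and $M_2$ are large. Finally, on $G$ we have $0\le m-X_t\le A_\tau$ if $k\le m$, and $0\le X_t-m\le J+1$ if $k>m$.
\end{proof}

\begin{pro}\label{over}
Assume (\ref{reg}) and (\ref{rates}).
\begin{description}
\item[(a)] If $k-m\le J+1$ is fixed, then $m(W_k-W_{k-1})=D(k)-\gamma\sigma^2+o(1)$.
\item[(b)] For such $k$, $mW_k=O(1)$. Moreover, $\displaystyle\lim_{j\to\infty}\limsup_{m\to\infty}\max_{k\le m-j}mW_k=-\infty$.
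\end{description}
\end{pro}

\begin{proof}
\emph{Step 1: distant states.} Let $k=m-j$ with $j\ge1$. Since $m-X_t\ge j-A_t$, (\ref{g}) gives $\E_kg(X_t)\le K-\frac12(j-K_0mt)^+$. Hence $W_k\le K-j^2/(8K_0m)$. Fix $M$ so large that $W_k\le-1$ whenever $j>M\sqrt m$.

In Steps 2 and 3 we take $k\ge m-M\sqrt m$ and use Lemma \ref{hit}. The estimates are uniform in $k$ unless $k-m$ is said to be fixed. All variables that occur have $L^2$ norms polynomial in $m$, so the event $G^c$ contributes $o(1/m)$ to every expectation. Let $\mathcal F_t$ record the marked points up to time $t$, and who has left and when. It does not record the initial ages.

\emph{Step 2: the cost before $\tau$.} Put $I_k=\E_k\int_0^\tau\Bb(t)g(X_t)\,dt$. Lemma \ref{hit} gives $m|I_k|\le K\br k^2$. For $k=m-j<m$ and $t<t_m$ we have $(m-X_t)\mathbf 1_{\{t<\tau\}}\ge(j-A_t)^+$. The computation of Step 1 then yields
\begin{equation}\label{Iup}
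mI_k\le K(1+j)-j^2/(8K_0).
\end{equation}
In the filtration $\mathcal F_t$, an old customer leaves at rate $\Bb(t)/\Bb_e(t)$, which is $1+o(1)$ uniformly on $[0,t_m]$. The hazard of a newcomer integrates over $[0,t_m]$ to at most $-\log\Bb(t_m)=o(1)$. Thus $\int_0^\tau|\Gamma_t|\,dt\le o(1)T$. Optional stopping in (\ref{dyn}), with $h(X_\tau)=0$ on $G$, gives
\begin{equation}\label{Ih}
mI_k=mh(k)+o(1)\qquad\text{for fixed }k-m .
\end{equation}

\emph{Step 3: the cost after $\tau$.} For small $u\ge0$ put
\[
\zeta_u(x)=\frac{b(x+u)}{\Bb(u)\Bb(x)}-1 .
\]
Then $\|\zeta_u-\zeta_0\|\to0$ as $u\to0$. Indeed, $\psi=b/\sqrt{\Bb}$ lies in $L^2(dx)$ by (\ref{reg}), and
\[
b(x+u)/\sqrt{\Bb(x)}=\psi(x+u)\sqrt{\Bb(x+u)/\Bb(x)} .
\]
This tends to $\psi$ in $L^2(dx)$, by continuity of translation and dominated convergence.

Given $\mathcal F_\tau$, on $G$, the $m$ residual sojourns are independent. Write their densities relative to $B_e$ as $1+\epsilon_i$. A newcomer of age $u$ has $\epsilon_i=\zeta_u$, and an old customer has
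\[
\epsilon_i(x)=\frac{\Bb(x+\tau)}{\Bb_e(\tau)\Bb(x)}-1=-\frac1{\Bb_e(\tau)}\int_0^\tau\Bb(u)\zeta_u(x)\,du .
\]
There are $m-N_\tau\le A_\tau$ newcomers. So on $G$,
\begin{equation}\label{eps}
\Sigma\le KT,\qquad \Bigl\|\sum_i\epsilon_i-\Xi\zeta_0\Bigr\|\le o(1)T,\qquad\text{where }\ \Xi=m-\frac{N_\tau}{\Bb_e(\tau)} .
\end{equation}
Since $N_t/\Bb_e(t)$ is a bounded martingale on $[0,t_m]$, we have $\E_k\Xi=m-k$.

Let $\Phi_u(x)$ be the expectation of $\int_0^\infty\Bb(u+t)g(X_t)\,dt$ when the system starts with $m$ customers whose residual sojourns are $x_1,\dots,x_m$. This function is symmetric, and $(1,\Phi_0)=W_m$. On $G$, the conditional expected cost after $\tau$ is $(L,\Phi_\tau)$, with $L$ as in Lemma \ref{chi}. Now
\[
\int_0^\infty\Bb(u+t)g(X_t)\,dt=\int_0^\infty b(u+s)\int_0^sg(X_t)\,dt\,ds .
\]
Lemma \ref{var}(b) and $\pi_m\ge1/K$ therefore give, uniformly in $u\le t_m$,
\[
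\|\Phi_u\|\le\frac K{\sqrt m},\qquad
\|\Phi_u-\Phi_0\|\le\frac K{\sqrt m}\int_0^\infty(1+s)|b(u+s)-b(s)|\,ds=\frac{o(1)}{\sqrt m}.
\]
The translates $b(u'+\cdot)$, $0\le u'\le1$, form a compact subset of $L^1$. So Lemma \ref{var}(c), with $Z=\mathbf 1_{\{X_0=m\}}/\pi_m$, gives
\[
(1,\Phi_u)-W_m=-\int_0^u\!\!\int_0^\infty b(u'+t)\,\E_mg(X_t)\,dt\,du'=o(1)\,u .
\]
Put $\beta=\bigl(\sum_l\zeta_0(x_l),\Phi_0\bigr)$. This number is $O(1)$ and does not depend on $k$. For a function $\epsilon$ of mean zero, $\frac1m\sum_l\epsilon(x_l)$ has norm $\|\epsilon\|/\sqrt m$. Also $\Sigma^2/m$ is bounded on $G$, so $\|L_2\|\le KT^2/m$ there. Lemma \ref{chi} and (\ref{eps}) now give, on $G$,
\[
m(L,\Phi_\tau)=mW_m+\Xi\beta+o(1)T+O(T^2/\sqrt m).
\]
Taking expectations,
\begin{equation}\label{exp}
m(W_k-W_m)=mI_k+(m-k)\beta+o(1)\br k+O(\br k^2/\sqrt m).
\end{equation}

\emph{Step 4: proof of (b).} By (\ref{exp}), $m|W_k-W_m|\le K\br k^2$ for $k\ge m-M\sqrt m$. The other states have total $\pi$-mass at most $Ky_0^{-M\sqrt m}$, and $|W_k|\le Km$ everywhere. Since $\sum_k\pi_kW_k=0$, we get $mW_m=O(1)$, and the first claim follows. By (\ref{Iup}) and (\ref{exp}), $mW_{m-j}\le K(1+j)-j^2/(8K_0)$ for $j\le M\sqrt m$. With Step 1, this proves the second claim.

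\emph{Step 5: the value of $\beta$.} By (\ref{Ih}) and (\ref{exp}),
\begin{equation}\label{inc}
m(W_k-W_{k-1})=D(k)-\beta+o(1)\qquad\text{for fixed }k-m .
\end{equation}
We identify $\beta$ by averaging these increments in two ways. In the stationary system, use reversibility to write
\[
F(t)=\E[g(X_0)X_t]=\E[(X_0-m)g(X_t)],\qquad H(t)=\E[g(X_0)\lambda_{X_t}]=\E[\lambda_{X_0}g(X_t)].
\]
Then $F(0)=\sigma^2+o(1)$ by (\ref{g}), and $\int\varphi F\to0$ for every $\varphi\in L^1$ by Lemma \ref{var}(c). Equation (\ref{mean}) gives $F=F(0)\Bb_e+\Bb*H$. Convolving with $U$ and using (\ref{ren}),
\[
U*F(t)=F(0)(U(t)-t)+\int_0^tH(s)\,ds .
\]
Integrate against $b(t)\,dt$. The left side becomes $\int\varphi F$, where $\varphi(s)=\int b(s+u)\,U(du)$ has the finite integral $\E U(S_0)$. Hence
\[
\int\Bb H=-(1-\gamma)\sigma^2+o(1).
\]
We have $\int\Bb H=\sum_k\pi_k\lambda_kW_k=\sum_{k\ge1}k\pi_kW_{k-1}$, and $\sum_kk\pi_kW_k=\int\Bb F=o(1)$. Therefore
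\[
\sum_{k\ge1}k\pi_k(W_k-W_{k-1})=(1-\gamma)\sigma^2+o(1).
\]
On the other hand, the bounds of Step 4 allow us to sum (\ref{inc}) against $k\pi_k/m$. Since
\[
\sum_{k\ge1}\pi_kD(k)=\sum_{k\ge1}\sum_{i\ge k}\pi_ig(i)=F(0),
\]
the same sum equals $\sigma^2-\beta+o(1)$. So $\beta=\gamma\sigma^2+o(1)$, which proves (a).
\end{proof}

We next specialize Proposition \ref{over} to thresholds $n-1+p$ with $\rho/n\to y>1$. Passing to subsequences, we may assume that $p$ tends to a limit in $[0,1]$, again written $p$. Condition (\ref{rates}) holds with $m=n-2$ and $J=1$. Under $\pi$, the variable $n-1-X$ converges, with all its moments, to the distribution on $\{0,1,2,\dots\}$ with weights proportional to $p,y^{-1},y^{-2},\dots$. Put
\[
a=\frac1{y-1},\qquad f=\frac{a(1-p)}{a+p}\in[0,1].
\]
Summing geometric series gives
\begin{equation}\label{mom}
n-1-\bar k\to a+f,\qquad \sigma^2\to(a+f)(a+1-f).
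\end{equation}
So $g(n-1-j)\to a+f-j$. The definition of $D$ and (\ref{Dlow}) then give
\begin{equation}\label{Dlim}
D(n)\to a+f+1,\qquad D(n-1)\to a+f,\qquad D(n-1-j)\to a(j+1-f)\quad(j\ge1).
\end{equation}

\begin{proof}[{\bf Proof of Theorem \ref{toll}}]
(a) Apply Proposition \ref{under} with $z=y$. If $2\kappa y>1$, then $V_n<V_{n-1}$. If $2\kappa y<1$, all limiting increments are positive, because $\Delta_j\le y$. The bound on $Q_k$ makes all increments far below $n$ positive as well. So $V_k$ is increasing on $\{0,\dots,n\}$.

(b) Here $p=1$ and $f=0$. Proposition \ref{over}(a), (\ref{mom}) and (\ref{Dlim}) give
\begin{equation}\label{tolllim}
\frac{n(V_n-V_{n-i})}{c'(n)}\to d_i=a+1+\frac{ai(i-1)}2-i\gamma a(a+1)\qquad(i\ge1).
\end{equation}
We have $d_2=(y^2-2\gamma y-1)/(y-1)^2$, which has the sign of $y-y^*$. If $y<y^*$, then $V_{n-2}>V_n$, and $n$ is not inducible.

Let $y>y^*$. If $a\le1$, then $\gamma(a+1)\le1$, so $d_i\ge1+a(i-1)(i-2)/2>0$. If $a>1$, then $d_2>0$ means $\gamma a(a+1)<a+1/2$, so $d_i>(i-2)(a(i-1)-1)/2\ge0$. Thus every $d_i$ is positive. By Proposition \ref{over}(b), only finitely many $i$ need to be checked. Hence $n$ is inducible.
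\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{eq}}]
(a) Always $V_k\le C_1(k+\rho)/2$, so a candidate has $n\ge2r-\rho$. Then $\limsup\rho/n<1$, and Proposition \ref{under} together with $V_{n-1}\le R$ gives $n=2r-\rho+O(1)$. So $\rho/n\to z=y/(2-y)$. The inequality $2\kappa z<1$ is equivalent to $y<2/(1+2\kappa)$.

If $2\kappa z<1$, then $V_k$ is increasing on $\{0,\dots,n\}$, as in the preceding proof. The candidate of Lemma \ref{cand} is then an equilibrium. If $2\kappa z>1$, then $V_n<V_{n-1}\le R$, and no candidate is an equilibrium.

For (b)--(d) we first locate the relevant strategies. Consider equilibria whose width $J$ is bounded. Since $R\le V_{k_0}\le c(k_0+J)$, we have $k_0\ge r-J$. By (\ref{avg}), $\pi(c)\le R$, so $\bar k\le r$. Suppose that $k_0\ge(1+3\varepsilon)r$ along a subsequence, where $1<1+3\varepsilon<y$. Then $\pi_k$ grows geometrically up to $(1+2\varepsilon)r$. Its mass below $(1+\varepsilon)r$ tends to zero, which contradicts $\bar k\le r$. Hence $k_0\sim r$. In particular, threshold equilibria have $n\sim r$.

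The candidate of Lemma \ref{cand} also has $n\sim r$. Indeed, $V_n(n)\le c(n)$ gives $n\ge r$. For $n'=\lceil r+\sqrt r\rceil$, Proposition \ref{over}(b) gives $V_{n'}(n')=c(n')+O(c'(n'))>R$, so $n\le n'$. Thus (\ref{mom}) and (\ref{Dlim}) apply to this candidate and to all threshold equilibria.

(b) If $\gamma\le0$, all limits of $D(k)-\gamma\sigma^2$ are positive by (\ref{Dlim}). With Proposition \ref{over}(b) this gives (\ref{top}), so the candidate is an equilibrium.

If $y<1+\gamma$, then $\gamma a>1$. For every $f\in[0,1]$ we get $a+f<\gamma(a+f)(a+1-f)$, so $V_{n-2}>V_{n-1}$. This excludes thresholds that are not pure. Pure ones are excluded because $d_1=(a+1)(1-\gamma a)<0$ in (\ref{tolllim}).

(c) For a candidate with $n\sim r$, Proposition \ref{over}(b) gives $c(r)=\pi(c)+o(c'(n))$. Since $\pi(c)=c(\bar k)+C_2\sigma^2$, we obtain $\bar k=r+o(1)$. By (\ref{mom}), the number $f$ appearing there is congruent modulo $1$ to the number $f$ of the theorem. The latter lies in $(0,1)$, so the two are equal. In particular $p<1$ eventually, and (\ref{top}) is necessary and sufficient. Summing the increments,
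\[
\frac{n(V_{n-1}-V_{n-1-i})}{i\,c'(n)}\to a\Bigl(\frac{i+1}2-f\Bigr)+\frac{(1+a)f}{i}-\gamma(a+f)(a+1-f).
\]
If $\gamma>\Psi(a,f)$, one of these limits is negative and (\ref{top}) fails. If $\gamma<\Psi(a,f)$, all are positive. Then also $V_n>V_{n-1}$, because $D(n)-D(n-1)\to1$. Proposition \ref{over}(b) covers the distant states, so (\ref{top}) holds.

(d) We may assume $\gamma>0$. Suppose that along a subsequence there are equilibria of a fixed width $J$ with $u=(J+1)/a\le\gamma/3$. Condition (\ref{rates}) holds with $m=k_0-1$. Since $V_{m+1}\ge R\ge V_m$, Proposition \ref{over}(a) gives $D(m+1)\ge\gamma\sigma^2-o(1)$.

Given $X\le m$, the variable $m-X$ is asymptotically geometric, with mean $a$ and variance $a(a+1)$. For $j\ge m$ we have $\lambda_j/(j+1)\le y+o(1)$, so the event $X\le m$ has probability at least $y^{-J}-o(1)$. Hence, up to terms $o(1)$,
\[
\sigma^2\ge y^{-J}a^2,\qquad \bar k\ge m-a,\qquad D(m+1)\le(J+1)\,y^J(J+1+a).
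\]
As $y^J\le e^u$, we conclude that $\gamma\le u(1+u)e^{2u}$. But $u\le\gamma/3\le1/6$ makes the right side at most $\frac7{18}e^{1/3}\gamma<\gamma$, a contradiction.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{ps}}]
In the stationary processor-sharing queue under a threshold strategy, the residual requirements given the count are again independent with distribution $B_e$ \cite{Kelly,Zachary}. We use the familiar change of time in which the clock is the service attained by the tagged customer. With $j$ others present, one unit of this time lasts $j+1$ units of real time. The others then form the $\lambda$-system with $\lambda_j=\varrho(j+1)q_{j+1}$. Her expected sojourn time is $1+V_k$, computed with $c(j)=j$.

For the threshold $n-1+p$, condition (\ref{rates}) holds with $m=n-2$, $J=1$ and $y_0=\varrho$. The ratios $\lambda_j/(j+1)$ have the same limits as before, so (\ref{mom}) and (\ref{Dlim}) hold with $y=\varrho$. The proof of Theorem \ref{toll}(b) now gives (b). A threshold equilibrium satisfies $R\le1+V_n\le n+1$, so $n\to\infty$ with $R$. The second part of the proof of Theorem \ref{eq}(b) then gives (a).
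\end{proof}

\section{Conclusions and Extensions}

When crowding is charged over the whole visit, welfare remains insensitive to the sojourn distribution but incentives do not. In the large systems treated here, the indices $\kappa$ and $\gamma$ determine whether thresholds and tolls survive. These are statements about exact equilibria. The violations have size $O(c'(n)/n)$ in overload and occur at rare counts in underload, and we do not claim that they cause a large loss of welfare. Several questions remain.

\begin{itemize}
\item[1.] We have not treated the critical ratio $y=1$, the boundary values in our criteria, or quadratic costs in underload. In overload, condition (\ref{reg}) excludes constant and uniform sojourn times. We also give no explicit size beyond which the asymptotic statements hold.
\item[2.] Where threshold equilibria are absent, other equilibria exist by Theorem \ref{dfr}(a), and in overload Theorem \ref{eq}(d) bounds their width from below. It would be interesting to describe them and to decide whether they are unique.
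\end{itemize}

\end{document}
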